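# Critical boundary dimensions for edge correction of nonnegative kernel intensity estimators on a Riemannian manifold

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A kernel intensity estimator may be edge-corrected to be unbiased for homogeneous processes, or to preserve mass. We determine, up to constants, the worst-case cost of each requirement for nonnegative, data-independent kernels of short range. The setting is a Poisson process with twice continuously differentiable intensity of order $n$ on a compact manifold of dimension $d\ge2$, observed in a window whose boundary has finite upper Minkowski content in dimension $D\in(d-1,d)$.

At the usual range $n^{-1/(d+4)}$, standardized mean integrated squared error of order $n^{-4/(d+4)}$ is attainable on all such windows under the first requirement if and only if $D\le (d+1)(d+2)/(d+5)$, and under the second if and only if $D<d(d+2)/(d+4)$. On surfaces the critical dimensions are $12/7$ and $4/3$. From the smaller critical dimension upwards, there is a connected window on which no nonnegative mass-preserving kernel with range tending to zero attains this rate, however its shape adapts to the geometry.

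*Some key words:* Edge correction; Fractal boundary; Kernel estimation; Lower bound; Mass preservation.

## 1. INTRODUCTION

Ward et al. (2023) estimate the intensity of a point process on a Riemannian manifold by a Gaussian kernel in geodesic distance, normalized in one of two ways. The global correction, which goes back to Diggle (1985), gives unbiasedness for homogeneous processes. The local correction (Jones, 1993; van Lieshout, 2012) makes the estimate integrate to the number of events. Their first-order analysis, set in a convex window, does not separate the two. They suggest that further gains should come from bandwidths adapted to the geometry and from elongated neighbourhoods.

The present paper asks how far such adaptation can go, allowing windows with irregular boundaries such as coastlines. The kernel may have a different size and shape at every point. We retain only its nonnegativity, a bound on the distance over which it moves mass, and one of the two normalizations. The two then behave very differently. On a surface, mass preservation can be incompatible with any shrinking range at the usual rate once the boundary has dimension $4/3$. Unbiasedness for homogeneous processes carries no cost in rate up to dimension $12/7$, and beyond that its cost is removed by letting the range shrink more slowly.

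The closest earlier work concerns estimation on complicated domains. Diffusion estimators (Botev et al., 2010; Baddeley et al., 2022) are nonnegative and satisfy both normalizations, and Nakagawa et al. (2026) prove consistency for a projected version. Bertin et al. (2025) and Bertin & Klutchnikoff (2026) obtain pointwise minimax rates at boundary singularities using local polynomials, whose weights may be negative. The latter paper also shows that scalar bandwidths can be suboptimal at a cusp. The loss studied here is of another kind: it concerns integrated error and disappears when negative weights are allowed. We know of no earlier bounds relating range and mass preservation to the dimension of the boundary. Borrowed techniques are credited where they are used.

## 2. PRELIMINARIES

Let $(\mathcal M,g)$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$, with geodesic distance $d_g$. Integrals are with respect to Riemannian volume unless another measure is shown. A window is a Borel set $W\subseteq\mathcal M$ of positive volume. For $d-1<D<d$, let $\mathcal W(D,A)$ be the class of windows satisfying
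$$
\mathrm{vol}\{x\in\mathcal M: d_g(x,\partial W)\le r\}\le Ar^{d-D}\qquad(0<r\le1).
$$
Positive constants $c$ and $C$ may change between occurrences and depend only on $\mathcal M$, $D$ and $A$.

Let $\mathcal F$ consist of the $C^2$ functions $f:\mathcal M\to[0,1]$ whose gradient and Hessian have norm at most one. We observe in $W$ a Poisson process $X$ of intensity $nf$, where $f\in\mathcal F$ and $n\ge1$. Throughout,
$$
h=n^{-1/(d+4)},
$$
so that $h^4$ is the usual second-order rate.

A kernel is a square-integrable Borel function $K$ on $W\times W$. It may depend on $\mathcal M$, $W$ and $n$, but not on the events. It defines the estimator $\hat\rho_K(x)=\sum_{y\in X\cap W}K(x,y)$. Writing $Kf(x)=\int_WK(x,y)f(y)\,dy$, the Poisson moment formulae give the standardized risk
$$
L(K,f)=E\int_W\{n^{-1}\hat\rho_K-f\}^2=\int_W(Kf-f)^2+\frac1n\int_W\!\int_WK(x,y)^2f(y)\,dy\,dx. \tag{1}
$$
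Put $L(K)=\sup_{f\in\mathcal F}L(K,f)$. The properties secured by the global and local corrections are, respectively,
$$
\int_WK(x,y)\,dy=1\quad\text{for almost every }x\in W, \tag{2}
$$
$$
\int_WK(x,y)\,dx=1\quad\text{for almost every }y\in W. \tag{3}
$$

We say that $K$ has *range* $R$ if
$$
\iint_{d_g(x,y)>R}|K(x,y)|\,dx\,dy\le1/n. \tag{4}
$$
Thus at intensity $n$ the expected mass moved further than $R$ is at most that of one event.

Gaussian tails are allowed by (4). For either estimator of Ward et al. (2023) with bandwidth $b\le1$, covering $\mathcal M$ by balls of radius $b/2$ shows that the reciprocal of the correction factor has integral at most $C$ over $W$. The left side of (4) is then at most $Cb^{-d}\exp\{-R^2/(2b^2)\}$. For $n\ge2$ and $b\ge1/n$, these kernels therefore have range $Cb(\log n)^{1/2}$.

Fix finitely many smooth charts whose images contain a neighbourhood of $Q=[0,1]^d$, such that the preimages $Q_i$ of $Q$ cover $\mathcal M$. The *coordinate pieces* of $W$ are the sets $W\cap(Q_i\setminus\bigcup_{j<i}Q_j)$, regarded as subsets of $Q$. In these coordinates volume has a smooth positive density, members of $\mathcal F$ have first and second derivatives bounded by $C$, and
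$$
C_0^{-1}|x-y|\le d_g(x,y)\le C_0|x-y|
$$
for a fixed $C_0\ge1$. Closed Euclidean balls are written $B(x,r)$.

## 3. LIMITS TO EDGE CORRECTION ON $\mathcal M$

The first result is a routine benchmark. If negative weights are permitted, the boundary has no effect on the rate.

**PROPOSITION 1.** *Every window admits a signed kernel of range $h$ satisfying (2), (3) and $L(K)\le Ch^4$.*

*Proof.* Divide the coordinate pieces by a grid into at most $Ch^{-d}$ cells of geodesic diameter at most $h$. Let $K$ be the kernel of the orthogonal projection in $L^2(W)$ onto the functions that are affine on each cell. It is symmetric and reproduces constants. The first term of (1) is at most $Ch^4$ by Taylor's theorem, and $\iint K^2$ is the rank, which is at most $Ch^{-d}$. □

For nonnegative kernels, define
$$
D_{\rm loc}=\frac{d(d+2)}{d+4},\qquad D_{\rm glo}=\frac{(d+1)(d+2)}{d+5},\qquad \omega=\frac{2(d+2)}{d+5},
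$$
and the inflation factors
$$
\Phi_{\rm glo}(R)=1+(h/R)^{\omega}R^{D_{\rm glo}-D},\qquad
\Phi_{\rm loc}(R)=\begin{cases}1,&D<D_{\rm loc},\\ \log(2/R),&D=D_{\rm loc},\\ R^{D_{\rm loc}-D},&D>D_{\rm loc}.\end{cases}
$$

**PROPOSITION 2.** *Let $d-1<D<d$, $W\in\mathcal W(D,A)$ and $h\le R\le1$.*

*(i) There is a nonnegative kernel of range $R$ satisfying (2) with $L(K)\le Ch^4\Phi_{\rm glo}(R)$.*

*(ii) There is a nonnegative kernel of range $R$ satisfying both (2) and (3) with $L(K)\le Ch^4\Phi_{\rm loc}(R)$.*

The main result is that neither bound can be improved, and that a single window shows this for all large $n$ and all small $R\ge h$.

**PROPOSITION 3.** *For each $D\in(d-1,d)$ there are constants $A,c,R_0>0$ and a compact connected window $W_D\in\mathcal W(D,A)$ with the following property. If $h\le R\le R_0$ and $K$ is a nonnegative kernel on $W_D$ of range $R$, then*

*(i) $L(K)\ge ch^4\Phi_{\rm glo}(R)$, whether or not (2) holds;*

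*(ii) $L(K)\ge ch^4\Phi_{\rm loc}(R)$ if (3) holds.*

The window is described in Section 4, and both propositions are proved in the Supplementary Material. The lower bounds use only $d+2$ fixed smooth intensities.

Taking $R=h$ gives the two critical dimensions. Table 1 shows the resulting rates on a surface.

Table 1. *Order of the best risk on the worst window, for $d=2$ and $R=h$*

| Kernel | $1<D<4/3$ | $D=4/3$ | $4/3<D\le12/7$ | $12/7<D<2$ |
|---|---|---|---|---|
| Signed, with (2) and (3), upper bound | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| Nonnegative, with (2) | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-(40-7D)/42}$ |
| Nonnegative, with (3) | $n^{-2/3}$ | $n^{-2/3}\log n$ | $n^{-(16-3D)/18}$ | $n^{-(16-3D)/18}$ |

The contrast is stronger when the range varies. Since $\omega+D_{\rm glo}-d=6/(d+5)>0$, the factor $\Phi_{\rm glo}(h^{1/2})$ is bounded for every $D$. Under (2), a range shrinking as a power of $n$ therefore always suffices for the rate $h^4$. For $D\ge D_{\rm loc}$, however, $\Phi_{\rm loc}(R)\to\infty$ as $R\to0$. Nonnegative mass-preserving kernels that attain the rate $h^4$ on $W_D$ must then have range bounded away from zero.

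Informally, under (2) the weights can be chosen separately at each point, and only a thin layer at the tip of a peninsula is hard to estimate. Under (3), mass smoothed out of the peninsula must be replaced. This ties the amount of smoothing throughout its interior to the bias for linear trends.

## 4. A WINDOW ATTAINING THE BOUNDS

Work in the first chart, and put $\gamma=1/10$. For $W\subseteq Q$, call a Borel set $H\subseteq W$ a *headland of size* $a\le1$ if there is a ball $B=B(z,a)$ such that:

(a) $H\subseteq B(z,a/\gamma)\setminus B$, and $H$ contains a ball of radius $\gamma a$;

(b) every point of $W$ within distance $\gamma a$ of $H$ lies in $H\cup B$.

Call it *round* if, in addition, there are a ball $B'$ of radius in $[\gamma a,a]$ and a cap $\Sigma\subset\partial B'$ of angular radius $\gamma$ such that
$$
W\cap B(\sigma,\gamma a)=B'\cap B(\sigma,\gamma a)\subseteq H\qquad(\sigma\in\Sigma).
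$$

Let $o$ be the centre of $Q$ and $v=o/|o|$. The *frame* is the set of points of $Q$ within distance $1/10$ of a one-dimensional edge of $Q$. The *spur* is the set of points of $Q$ within distance $1/10$ of the segment $[0,o]$. Let $P$ be their union.

Take $z=o-v/8$ and $B=B(z,1/8)$, and let $H$ be the part of the spur outside $B$ on which $(x-z)\cdot v>0$. Points of the spur with $|(x-z)\cdot v|\le3/40$ lie in $B$, so $H$ is at distance at least $3/20$ from the rest of the spur outside $B$. Also
$$
B(o+v/20,\,1/25)\subseteq H\subseteq B(o,1/8),
$$
while the frame and the complement of $Q$ are at distance at least $2/5$ from $o$. Hence $H$ is a headland of size $1/8$, whatever is placed outside the cube. It is round, with $B'=B(o,1/10)$ and $\Sigma$ centred at $o+v/10$.

Now set $t_{j_0}=0$ and
$$
t_{j+1}=t_j+2^{-j}\lceil2^{j(D-d+1)}\rceil\qquad(j\ge j_0),
$$
with $j_0$ so large that $\lim t_j\le1$. The slab $[0,1]^{d-1}\times[t_j,t_{j+1}]$ is tiled by between $2^{jD}$ and $2^{jD+1}$ dyadic cubes of side $2^{-j}$. Place a scaled copy of $P$ in each cube, and let $W_D$ be the closure of the union. It is connected because the frames are joined through common vertices. For each $j\ge j_0$ it has at least $2^{jD}$ round headlands of size $2^{-j-3}$, and all these headlands are disjoint.

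To check the boundary condition, note that $P$ is a finite union of convex bodies. The copies with $2^{-j}\ge r$ therefore contribute at most
$$
C\sum_{2^{-j}\ge r}2^{jD}\,r\,2^{-j(d-1)}\le Cr^{d-D}
$$
to the volume of the $r$-neighbourhood of $\partial W_D$. The rest of $W_D$ lies in a slab of thickness at most $Cr^{d-D}$. Thus $W_D\in\mathcal W(D,A)$ for some $A$.

## 5. DISCUSSION AND OPEN PROBLEMS

Proposition 3 limits every refinement that adapts a nonnegative kernel to the known geometry, including curvature-dependent bandwidths and elongated neighbourhoods. It does not cover kernels chosen from the data, or nonlinear operations such as truncating a signed estimate. The upper bounds use the Poisson assumption only through the variance. They hold for any process of intensity $nf$ with $\mathrm{Var}\{\sum_{y\in X\cap W}\phi(y)\}\le Cn\int_W\phi^2$ for all $\phi\in L^2(W)$.

The lower bounds are worst-case statements, and $W_D$ is not convex. For windows with piecewise smooth boundary and $d\le3$, Proposition 2 gives the rate $h^4$ at range $h$ with both normalizations. It remains to find a geometric quantity that determines the order of the risk on each individual window, and to decide whether the critical dimension $4/3$ persists for kernels selected from the data.

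---

# Supplementary Material

## 1. REDUCTION TO MOMENTS

For the lower bounds, let $W\subseteq Q$ lie in one chart. Following the test-function principle of Korovkin (1960), define
$$
e(x)=\Big[\sum_\phi\{K\phi(x)-\phi(x)\}^2\Big]^{1/2},\qquad m(x)=e(x)^2+\frac1n\int_WK(x,y)^2\,dy,
$$
where $\phi(y)$ runs over $1,y_1,\dots,y_d,|y|^2$. The constant $1$ belongs to $\mathcal F$. So do small multiples of $1+y_i$ and $|y|^2$, after multiplication by a smooth cut-off equal to one on $Q$. Hence (1) gives
$$
\int_Wm\le CL(K). \tag{S1}
$$

For the upper bounds, kernels are built separately on each coordinate piece $E\subseteq Q$, and sets of zero volume are ignored. If $K\ge0$ satisfies (2) on $E$, put
$$
b(x)=\int K(x,y)(y-x)\,dy,\qquad q(x)=\int K(x,y)|y-x|^2\,dy,
$$
$$
r_K(x)=|b(x)|^2+q(x)^2+\frac1n\int K(x,y)^2\,dy.
$$
Taylor's theorem gives $|Kf-f|\le C(|b|+q)$, so $E$ contributes at most $C\int_Er_K$ to $L(K)$.

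For a length $a$, write $N=na^{d+2}$. Then
$$
n^{-1}N^{d/(d+4)}=h^4a^{D_{\rm loc}},\qquad n^{-1}N^{(d-1)/(d+5)}=h^4(h/a)^\omega a^{D_{\rm glo}}. \tag{S2}
$$

## 2. PROOFS

### 2.1. Preliminary lemmata

**LEMMA S1.** *Let $H$ be a headland of size $a$ in $W\subseteq Q$. Let $K\ge0$ satisfy (3) and have range $R$, where $h\le R\le\gamma a/(2C_0)$. If $n$ exceeds a constant, then $\int_Hm\ge ch^4a^{D_{\rm loc}}$.*

*Proof.* Put $\beta=h^2a^{-d/(d+4)}$, so that the claimed bound is $ca^d\beta^2$. Since $h\le a\le1$, we have $h^2\le\beta\le h$ and $1/n\le a^d\beta$. We may suppose that $\int_Hm\le a^d\beta^2$, and then $\int_He\le Ca^d\beta$.

The function $\phi_0(x)=(|x-z|-a)_+^2$ is convex and continuously differentiable on $\mathbb R^d$. On $W$ define $\phi=\phi_01_H$, $G=1_H\nabla\phi_0$ and
$$
\Gamma(x,y)=\phi(y)-\phi(x)-G(x)\cdot(y-x).
$$
Each of $|\phi|$, $|G|$ and $|\Gamma|$ is at most $Ca$. Mass preservation gives $\iint K(x,y)\phi(y)\,dx\,dy=\int\phi$, and so
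$$
\iint K\Gamma=\int_H\Big[\phi(x)\{1-K1(x)\}-G(x)\cdot\int K(x,y)(y-x)\,dy\Big]dx\le Ca\int_He\le Ca^{d+1}\beta.
$$

Call a pair *near* if $|x-y|\le\gamma a$. If neither point of a near pair is in $H$, then $\Gamma=0$. Otherwise both lie in $H\cup B$, where $(\phi,G)=(\phi_0,\nabla\phi_0)$, and $\Gamma\ge0$ by convexity. By (4), the other pairs contribute at least $-Ca/n$. Therefore
$$
\iint_{\rm near}K\Gamma\le Ca^{d+1}\beta. \tag{S3}
$$

Let $B(p,\gamma a)\subseteq H$ and $U=B(p,\gamma a/4)$. Outside $B$ the Hessian of $\phi_0$ has eigenvalues $2$ and $2(|x-z|-a)/|x-z|$. On $B(p,\gamma a/2)$ these are at least $\gamma^2$. For a near pair with $x\in U$, the first quarter of the segment from $x$ to $y$ lies in that ball, and convexity gives $\Gamma(x,y)\ge\gamma^2|x-y|^2/32$.

For large $n$, the integral of $K$ over near pairs with $x\in U$ is at least
$$
\mathrm{vol}(U)-\int_He-1/n\ge\mathrm{vol}(U)/2.
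$$
By (S3) and Markov's inequality, at least $\mathrm{vol}(U)/4$ of this comes from pairs with $|x-y|^2\le Ca\beta$. Those pairs have measure at most $Ca^d(a\beta)^{d/2}$. The Cauchy–Schwarz inequality now gives
$$
\int_Hm\ge\frac1n\int_U\!\int_WK^2\ge\frac cn\,a^d(a\beta)^{-d/2}=ca^d\beta^2.\qquad\square
$$

**LEMMA S2.** *Let $H$ be a round headland of size $a$ in $W\subseteq Q$. Let $K\ge0$ have range $R$, where $h\le R\le\gamma a/(2C_0)$. If $n$ exceeds a constant, then $\int_Hm\ge ch^4(h/a)^\omega a^{D_{\rm glo}}$.*

*Proof.* Put $\delta=aN^{-2/(d+5)}$. Since $N\ge h^{-2}$, the ratio $\delta/a$ is uniformly small for large $n$. Moreover
$$
a^{(d-1)/2}\delta^{(d+1)/2}=\frac1{n\delta^2},\qquad a^{d-1}\delta^3=\frac{N^{(d-1)/(d+5)}}n\ge\frac1n. \tag{S4}
$$
Let $\Lambda\subseteq H$ consist of the points of $B'$ lying radially beneath $\Sigma$ at depth at most $\delta$. Its volume is at least $ca^{d-1}\delta$.

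Put $\tau(x)=\int_{|y-x|>\gamma a/2}K(x,y)\,dy$. By (4) and (S4), the set $\{\tau>\delta\}$ has volume at most $1/(n\delta)\le a^{d-1}\delta^2$. Thus, for large $n$, $\tau\le\delta$ on at least half of $\Lambda$. We show that $m(x)\ge c\delta^2$ at each such point. This is immediate unless $e(x)\le\delta$, which we now assume.

Let $\sigma\in\Sigma$ lie above $x$, and let $\ell$ be signed distance from the tangent plane to $B'$ at $\sigma$, taken nonnegative on $B'$. Then $K\ell(x)\le\ell(x)+Ce(x)\le C\delta$. Points of $W$ within $\gamma a/2$ of $x$ lie in $B'$. Over these points, $K(x,\cdot)$ has integral at least $1-2\delta$, and $K(x,\cdot)\ell$ has integral at most $C\delta+C\tau(x)\le C\delta$.

Hence $K(x,\cdot)$ has integral at least $1/4$ over a cap $\{y\in B':\ell(y)\le C\delta\}$. This cap has volume at most $Ca^{(d-1)/2}\delta^{(d+1)/2}$, so Cauchy–Schwarz and (S4) give $m(x)\ge c\delta^2$. Integration yields $\int_Hm\ge ca^{d-1}\delta^3$, and (S2) completes the proof. □

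The next two lemmata group points according to a linear combination of position and a dual vector. This device is due to Minty (1962), and Eckstein & Nutz (2023) use it to quantize optimal transport plans. The two counts in (S9) below are analogues of the polytope approximation bound of Dudley (1974) and the cap-covering bound of Bárány & Larman (1988).

**LEMMA S3.** *Let $S\subseteq Q$ be a cube of side $a\ge ch$. There is a kernel $K\ge0$ on $E\cap S$ satisfying (2), with*
$$
\int_{E\cap S}r_K\le Ch^4\{a^d+(h/a)^\omega a^{D_{\rm glo}}\}.
$$

*Proof.* Let $\nu$ be volume restricted to $E\cap S$. For each $x$, choose $K(x,\cdot)$ to minimize $r_K(x)$ over probability densities in $L^2(\nu)$. The objective is a strongly convex quadratic form depending continuously on $x$. The minimizer is therefore unique and continuous in $x$, and has a jointly Borel version.

Comparison with the uniform density gives $r_K\le Ca^2+1/\{n\nu(S)\}$. If $n\nu(S)a^2\le1$, then $\int r_K\,d\nu\le C/n$, which suffices by (S2) because $N\ge c$. We may thus suppose that $r_K\le Ca^2$.

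*Step 1: the optimality condition.* The first-order condition at the minimizer states that, for $\nu$-almost every $y$,
$$
b(x)\cdot(y-x)+q(x)|y-x|^2+K(x,y)/n\ge r_K(x). \tag{S5}
$$
For $\beta=2^ih^2$ with $i\ge0$, let $T_\beta=\{x:\beta^2\le r_K(x)<4\beta^2\}$, and put $\epsilon=\beta/2$ and $p=2/(n\beta^2)$. For $x\in T_\beta$ set $u=u(x)=-b(x)/r_K(x)^{1/2}$, so that $|u|\le1$, and define
$$
V_x=\{y:|y-x|^2-u\cdot(y-x)\le\epsilon\}.
$$
Since $q\le r_K^{1/2}$, (S5) gives $K(x,\cdot)\ge nr_K(x)/2$ almost everywhere on $V_x$. Hence $\nu(V_x)\le p$.

Call $x,x'\in T_\beta$ *unrelated* if $x'\notin V_x$ and $x\notin V_{x'}$. Writing $\Delta$ for a primed quantity minus its unprimed counterpart, this means
$$
u\cdot\Delta x<|\Delta x|^2-\epsilon,\qquad -u'\cdot\Delta x<|\Delta x|^2-\epsilon. \tag{S6}
$$
Suppose each point of a Borel set $Y\subseteq T_\beta$ is unrelated to a subset of $Y$ of measure at most $\eta$. Counting pairs by Fubini's theorem gives $\nu(Y)^2\le(2p+\eta)\nu(Y)$, so
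$$
\nu(Y)\le2p+\eta. \tag{S7}
$$

*Step 2: points with $|u|\le4d^{1/2}a$.* Adding the inequalities (S6) and completing the square gives $\epsilon<|\Delta(x+u/4)|^2$. Classify these points by the cell containing $x+u/4$ in a grid whose cells have diameter $\epsilon^{1/2}$. There are at most $C\{1+(a^2/\beta)^{d/2}\}$ classes. None contains an unrelated pair, so each has measure at most $2p$.

*Step 3: points with $|u|>4d^{1/2}a$.* Divide these into boundedly many groups so that within each, after a rotation, $u_d\ge|u|/\sqrt2$. Write $x=(\xi,s)$ with $\xi\in\mathbb R^{d-1}$, and $u=u_d(-w,1)$ with $|w|\le1$. With $\kappa=1/(2d^{1/2}a)$ we have $1\le1/u_d\le\kappa$. An unrelated pair in one group therefore satisfies
$$
\Delta s-w\cdot\Delta\xi<\kappa|\Delta x|^2-\epsilon,\qquad-\Delta s+w'\cdot\Delta\xi<\kappa|\Delta x|^2-\epsilon. \tag{S8}
$$
As $\kappa|\Delta x|\le1/2$, these imply $|\Delta s|\le|\Delta\xi|+|\Delta x|/2$, and hence $|\Delta x|\le4|\Delta\xi|$. Their sum then gives
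$$
\Delta w\cdot\Delta\xi<32\kappa|\Delta\xi|^2-2\epsilon.
$$

Classify the points of the group by the cell containing $\xi-w/(64\kappa)$ in a grid on $\mathbb R^{d-1}$ whose cells have diameter $\lambda$. There are at most $C\{1+(a/\lambda)^{d-1}\}$ classes. Within a class,
$$
\Delta w\cdot\Delta\xi\ge64\kappa(|\Delta\xi|^2-\lambda|\Delta\xi|)\ge-16\kappa\lambda^2.
$$
An unrelated pair in one class thus has $16\kappa|\Delta\xi|(2\lambda-|\Delta\xi|)>\epsilon$. This forces $16\kappa\lambda^2>\epsilon$ and $|\Delta\xi|<2\lambda$. Returning to (S8), we obtain $|\Delta s-w\cdot\Delta\xi|\le80\kappa\lambda^2$.

Consequently (S7) applies to each class with $\eta=C\lambda^{d+1}/a$, and with $\eta=0$ if $16\kappa\lambda^2\le\epsilon$. Choose
$$
\lambda=\max\big[\{\epsilon/(16\kappa)\}^{1/2},\,(ap)^{1/(d+1)}\big].
$$
Then each class has measure at most $Cp$, and there are at most $C(1+J_\beta)$ classes, where
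$$
J_\beta=\min\big\{(a/\beta)^{(d-1)/2},\,(na^d\beta^2)^{(d-1)/(d+1)}\big\}. \tag{S9}
$$

*Step 4: summation.* Only values $h^2\le\beta\le Ca$ occur, and for these $J_\beta\ge c$. Steps 2 and 3 give
$$
\int_{T_\beta}r_K\,d\nu\le Cn^{-1}\{(a^2/\beta)^{d/2}+J_\beta\}.
$$
The first terms sum to at most $Ca^dh^4$. The two expressions in (S9) are equal at $\beta=aN^{-2/(d+5)}$, and $J_\beta$ decays geometrically on either side. Hence $\sum_\beta J_\beta\le CN^{(d-1)/(d+5)}$. The set where $r_K<h^4$ contributes at most $Ca^dh^4$. The result follows from (S2). □

**LEMMA S4.** *Let $S\subseteq Q$ be a cube of side $a$, and let $k\ge1$ be a power of two. There is a kernel $K\ge0$ on $E\cap S$ satisfying (2) and (3), with*
$$
\int_{E\cap S}r_K\le C(a^{d+2}k^{-4}+k^d/n).
$$
*If $S\subseteq E$, it can be chosen to vanish for $|x-y|>Ca/k$.*

*Proof.* The histogram kernel of a partition equals $1/\mathrm{vol}(Y)$ when both arguments lie in the same cell $Y$, and zero otherwise. It satisfies (2) and (3), and $\iint K^2$ is at most the number of cells. By convexity, an average of histogram kernels with at most $Ck^d$ cells each has $\iint K^2\le Ck^d$.

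Rescale $S$ to the unit cube, and let $\mu$ be the image of normalized volume on $E\cap S$. Undoing this rescaling multiplies $b$ by $a$ and $q$ by $a^2\le a$. It is therefore enough to find such an average with $\|(b,q)\|\le Ck^{-2}$ in $L^2(\mu;\mathbb R^{d+1})$.

*The general case.* Write $\zeta_\Pi=(b,q)$ for the histogram of a partition $\Pi$, noting that $|\zeta_\Pi|\le2d$. We claim that for each $w=(u,v)\in L^2(\mu;\mathbb R^d\times\mathbb R)$ there is a partition with at most $2k^d$ cells such that
$$
\langle w,\zeta_\Pi\rangle\le\epsilon\|w\|,\qquad\epsilon=39d/k^2. \tag{S10}
$$

Take $\|w\|=1$ and $k=2^J$. Let $T_0=\{|w|\le1\}$ and $T_j=\{4^{j-1}<|w|\le4^j\}$ for $1\le j\le J$. On $T_j$ put $\lambda=4^j$ and $Z(x)=x-u(x)/(4\lambda)$, which lies in $[-1/4,5/4]^d$. Divide this cube into $(k/2^j)^d$ equal subcubes, and take their preimages in $T_j$ as cells. With the further cell $\{|w|>k^2\}$, there are at most $2k^d$ cells.

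Let $x,x'$ be independent draws from $\mu$ conditioned on a cell in $T_j$. By symmetry, the mean of $w\cdot\zeta_\Pi$ over the cell is
$$
E\{u(x)\cdot\Delta x+v(x)|\Delta x|^2\}\le E\{-\tfrac12\Delta u\cdot\Delta x+\lambda|\Delta x|^2\}\le\lambda E|\Delta Z|^2\le\frac{9d\lambda^2}{4k^2}.
$$
On $T_j$ we have $\lambda^2\le1+16|w|^2$, and on the further cell $w\cdot\zeta_\Pi\le2d|w|^2/k^2$. Integration proves (S10).

Now apply the greedy averaging of Blackwell (1956). Starting from $s_0=0$, choose $\Pi$ by (S10) with $w=s_t$, and set $s_{t+1}=s_t+\zeta_\Pi$. Then
$$
\|s_{t+1}\|^2\le\|s_t\|^2+2\epsilon\|s_t\|+4d^2,
$$
and induction gives $\|s_t\|\le\epsilon t+2dt^{1/2}$. The average of the first $k^4$ histograms has $\|(b,q)\|\le41d/k^2$.

*The case $S\subseteq E$.* We average shifted histograms (Scott, 1985), with cells narrowing towards the faces as beta kernels do (Chen, 1999). Let $\psi(t)=\sin^2(\pi t/2)$ on $[0,1]$, extended by constants on both sides, so that $\psi'$ is Lipschitz. Cut each coordinate at the points $\psi\{(i+U)/k\}$, $i\in\mathbb Z$, with $U$ uniform on $(0,1)$. This gives at most $(k+1)^d$ boxes of diameter at most $C/k$, so $q\le Ck^{-2}$.

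The interval containing $\psi(t)$ has endpoints $\psi(t-V/k)$ and $\psi\{t+(1-V)/k\}$, where $V$ is uniform on $(0,1)$. Its midpoint is
$$
\psi(t)+\psi'(t)\frac{1-2V}{2k}+O(k^{-2}).
$$
Since $\mu$ has a Lipschitz log-density, the centroid of each box is within $Ck^{-2}$ of its midpoint. Averaging over $U$ gives $|b|\le Ck^{-2}$. □

### 2.2. Proof of Proposition 2

Fix a coordinate piece $E$. Its boundary lies in the union of the image of $\partial W$ and finitely many compact pieces of smooth hypersurfaces. Hence at most $Ca^{-D}$ closed dyadic subcubes of $Q$ of side $a$ lie within distance $a$ of $\partial E$.

Let $a_*$ be the largest dyadic length with $C_0d^{1/2}a_*\le R$. Then $cR\le a_*\le R$, and any kernel confined to cubes of side $a_*$ has range $R$.

(i) Apply Lemma S3 to each cube of side $a_*$ within distance $a_*$ of $\partial E$. These cubes contribute at most
$$
Ca_*^{-D}h^4\{a_*^d+(h/a_*)^\omega a_*^{D_{\rm glo}}\}\le Ch^4\Phi_{\rm glo}(R)
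$$
to $\int_Er_K$. Every other point $x\in E$ has $B(x,ch)\subseteq E$, where $c$ is chosen so that $ch\le a_*$. There, take $K(x,\cdot)$ to be the uniform density on that ball. Smoothness of the volume density gives $|b|+q\le Ch^2$, and so $r_K(x)\le Ch^4$.

(ii) Starting from $Q$, repeatedly subdivide every closed dyadic cube that meets $\partial E$ and has side greater than $a_*$. There are at most $Ca^{-D}$ terminal cubes of side $a$. Those with $a>a_*$ are contained in $E$ or disjoint from it.

On a terminal cube of side $a$, apply Lemma S4 with $k$ a power of two in $[C_1N^{1/(d+4)},\,2C_1N^{1/(d+4)})$, using its second assertion when $a>a_*$. We have $N\ge c$ and $a/k\le ha^{2/(d+4)}/C_1$. A large enough constant $C_1$ therefore ensures that $k\ge1$ and that the kernel vanishes for $d_g(x,y)>R$.

By (S2), the cube contributes at most $Ch^4a^{D_{\rm loc}}$. The combined kernel satisfies (2) and (3), and
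$$
\int_Er_K\le Ch^4\sum_{a\text{ dyadic},\ a_*\le a\le1}a^{D_{\rm loc}-D}\le Ch^4\Phi_{\rm loc}(R).
$$
Summing over the coordinate pieces proves both parts. □

### 2.3. Proof of Proposition 3

Take the window $W_D$ of Section 4. Let $J$ be the largest integer with $R\le\gamma2^{-J-3}/(2C_0)$, so that $2^{-J}$ is comparable to $R$. Choose $R_0$ so small that $J\ge j_0$ whenever $R\le R_0$, and that $h\le R_0$ makes $n$ large enough for Lemmata S1 and S2 and ensures $h^2\le1/2$.

(i) We first show that $m(x)\ge ch^4$ for almost every $x\in W_D$. This is immediate if $e(x)>h^2$. Otherwise $K1(x)\ge1/2$ and $\int K(x,y)|y-x|^2\,dy\le Ch^2$. Then $K(x,\cdot)$ has integral at least $1/4$ over $B(x,Ch)$, and Cauchy–Schwarz gives $m(x)\ge c/(nh^d)=ch^4$.

Next, apply Lemma S2 to the headlands of size $2^{-J-3}$, of which there are at least $2^{JD}$. This gives
$$
\int_{W_D}m\ge ch^4(h/R)^\omega R^{D_{\rm glo}-D}.
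$$
Averaging the two bounds and using (S1) proves (i).

(ii) Apply Lemma S1 to all the headlands with $j_0\le j\le J$. They are disjoint, so (S1) gives
$$
L(K)\ge ch^4\sum_{j=j_0}^{J}2^{j(D-D_{\rm loc})}\ge ch^4\Phi_{\rm loc}(R).\qquad\square
$$
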